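\documentclass[11pt,oneside,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}

\title{Approximately Core-Stable Data Sharing\\ under Differential Privacy:\\ A Sharp Factor of $1/\alpha$ for Arbitrary Learning Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harm from sharing data depends on how many people see the result. Bassily, Donahue, Sen, Zhao and Ziani model it as $c_i k^{\alpha}\epsilon_i$ for an $\epsilon_i$-differentially private release among $k$ players, and study unilateral deviations from one coalition that estimates a mean. We ask whether sharing can be organized so that no \emph{group} wants to leave and run protocols of its own. We allow arbitrary data, arbitrary mechanisms, and a different learning task for every player. Suppose that privacy costs add across releases, and that players can commit to lotteries, which they evaluate in expectation. For $\alpha\in(0,1]$, we prove that there is always an arrangement that no coalition can improve upon, beyond an arbitrarily small additive error, once the coalition's privacy costs are multiplied by $1/\alpha$. For $\alpha=0$ and $n$ players the factor is $1+\ln n$. Both factors are asymptotically optimal, including the leading constant, even when every pure differentially private mechanism is available. We also characterize the concave attack models that admit a factor independent of $n$. In the original mean-estimation problem, with $\alpha\in(-1,1]$, arrangements that are stable up to a constant factor exist, and all of them have social cost within a constant factor of the optimum.
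\end{abstract}

\section{Introduction}\label{sec:intro}

A data cooperative has no authority over its members. If some hospitals in a consortium can get better models for less privacy loss by working among themselves, they can leave together. The members also rarely want the same thing. One needs a classifier, another a prevalence estimate, and a third would accept any of several models trained on other institutions' records. A lasting organization has to withstand every group that could form and every protocol that the group could run. In the language of cooperative games, it has to lie in the \emph{core}.

Bassily, Donahue, Sen, Zhao and Ziani~\cite{bdszz} recently identified a parameter that governs data sharing under differential privacy (DP). In their model, a player who uses privacy level $\epsilon_i$ in a coalition of size $k$ pays $c_ik^{\alpha}\epsilon_i$. The exponent describes the attack. At $\alpha=0$ only the fact of disclosure matters, and at $\alpha=1$ each observer does separate harm. They analyze a single coalition estimating a mean, and show that unilateral choices of privacy levels can be inefficient by a factor polynomial in the number of players. They mention core stability without studying it, and they leave more general learning tasks to future work.

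Existing theorems on the core of data exchanges do not cover this cost. They assume that sharing is free~\cite{akrami}, or that payoffs are concave and costs are convex~\cite{song}. For $0\le\alpha<1$ the cost $k^{\alpha}$ is concave in the size of the audience. The value of data need not be concave either: two datasets may be useful only in combination. Indeed, the core can be empty with three players (Example~\ref{ex:triangle}). This leads to our question: \emph{how far from stable must differentially private data sharing be, and what determines the distance?}

We measure the distance by a \emph{surcharge}: the factor by which a departing group's privacy costs must be multiplied to deter it. When costs are linear and players can commit to lotteries, we show that the worst-case surcharge, over all data, tasks and mechanisms, is
\[
(1-o(1))\cdot\Big(n^{-\alpha}+\frac{1-n^{-\alpha}}{\alpha}\Big)\qquad\text{as } n\to\infty,\ \text{uniformly in }\alpha\in[0,1].
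\]
The expression in parentheses tends to $1/\alpha$ for fixed $\alpha>0$, and is read as $1+\ln n$ at $\alpha=0$. So the attack models that are hardest for accuracy in~\cite{bdszz} are the easiest for stability. The reason is that serving different players requires overlapping protocols. When cost grows with the audience, the overlap can be made cheap by showing each protocol only to those who still need it.

\medskip\noindent\textbf{Summary of contributions.} All existence results hold up to an arbitrarily small additive error.
\begin{itemize}
\item In Section~\ref{sec:model}, we extend the model of~\cite{bdszz} to arbitrary tasks, overlapping protocols and group deviations. Agreements are binding and may be randomized. Preferences are common knowledge.
\item In Section~\ref{sec:upper}, we prove that a surcharge of $\min\{1/\alpha,\,1+\ln n\}$ always suffices for linear costs. We also give two further settings that need no surcharge: a common goal at $\alpha=0$, and deviations by small fractions of a population of interchangeable types.
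\item In Section~\ref{sec:lower}, we prove a matching lower bound against arrangements built from arbitrary pure DP mechanisms. For a general concave attack model $f$, a bounded surcharge always suffices if and only if $\int_0^s f(u)\,du/u=O(f(s))$.
\item In Section~\ref{sec:nonlinear}, we relax the assumptions. If costs are the $d$-th power of total exposure, a surcharge of $2d/\alpha$ on exposure suffices. If nobody may use lotteries, $O(\log n)$ suffices for arbitrary monotone costs, and this order is optimal at $\alpha=0$.
\item In Section~\ref{sec:mean}, we return to mean estimation with bounded cost parameters. For every $\alpha\in(-1,1]$ a constant surcharge suffices, and \emph{every} arrangement that is stable with that surcharge is socially optimal up to a constant factor.
\end{itemize}

\subsection{Related work}

\paragraph{Data sharing with privacy costs.} Our cost model is that of~\cite{bdszz}. Tsoy et al.~\cite{tsoy} characterize when private mean estimation and convex optimization can benefit all participants. Donahue and Kleinberg~\cite{dk} study stable partitions in federated learning without privacy costs.

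\paragraph{Core-stable data exchange.} Bhaskara et al.~\cite{bhaskara} and Akrami et al.~\cite{akrami} study exchanges of data without money. The closest existence theorem is due to Song et al.~\cite{song}. They prove that the core is nonempty for concave payoffs and convex costs, and that it can be empty if either assumption is dropped. Our case $\alpha=1$ is essentially that convex situation, with lotteries supplying the convexity. Tang et al.~\cite{tang} study stability when the participants are competitors.

\paragraph{Approximate cores.} Scarf~\cite{scarf} proved that balanced games without transferable utility have a nonempty core. Our Lemma~\ref{lem:balance} is an approximate form of his theorem. With transferable utility, approximate cores correspond to integrality gaps of covering programs; see~\cite{jm}. Related notions include the cost of stability~\cite{bachrach}, overlapping coalitions~\cite{chalk} and approximately stable committees~\cite{jmw}. Claim~\ref{clm:common} is in the spirit of Foley's theorem on public goods~\cite{foley}. The summation in Section~\ref{sec:mean} follows the usual argument for strong equilibria in cost sharing~\cite{efm}.

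\paragraph{Rounding and covering.} We use the correlated rounding of Kleinberg and Tardos~\cite{kt} in its exponential-clock form~\cite{bns}. Chekuri and Ene~\cite{ce} applied such rounding to submodular costs. Our hard instance uses a random set system of the kind familiar from set cover~\cite{feige}. Covering problems whose objective is a power of the class sizes are studied in~\cite{cd}.

\paragraph{Novelty of our work.} To our knowledge, this is the first stability guarantee for data sharing with concave audience costs that assumes nothing about the tasks, and the first determination of the optimal factor. The lower bound needs more than a covering gap, since one mechanism may encode several statistics at once and a player may combine several releases.

\section{Differential Privacy Preliminaries}\label{sec:dp}

Player $i\in N=\{1,\dots,n\}$ holds a record $x_i$, which may be a whole dataset. See~\cite{dr} for background.

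\begin{definition}[Privacy levels]
A mechanism $M$ has level $\epsilon_i$ for player $i$ if $\Pr[M(x)\in O]\le e^{\epsilon_i}\Pr[M(x')\in O]$ for every event $O$ and all inputs $x,x'$ that agree outside coordinate $i$.
\end{definition}

\paragraph{Composition.} If several mechanisms are run with independent coins, the sum of their levels is a valid level for the joint output.

\paragraph{Privacy limits information.} Suppose that the input is a function of a random variable $\theta$, and that $Y$ is the output of a mechanism with levels $\epsilon_1,\dots,\epsilon_n$. Changing the records one at a time shows that any two output laws have likelihood ratio at most $\exp(\sum_i\epsilon_i)$. Mutual information is at most the largest Kullback--Leibler divergence between two such laws. This gives the standard bound, in nats,
\begin{equation}\label{eq:info}
I(\theta;Y)\le\sum_i\epsilon_i .
\end{equation}

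\section{Model}\label{sec:model}

\paragraph{Mechanisms and releases.} There is an arbitrary \emph{menu} of mechanisms. Each mechanism $M$ reads the records of a set of \emph{contributors} and has finite levels $\epsilon_i(M)\ge0$, which are zero for non-contributors. A mechanism may be a noisy average or an entire run of private gradient descent. Our existence results treat the levels only as numbers that add, so they also apply to R\'enyi or concentrated DP.

A \emph{release} is a pair $(M,A)$, where the nonempty set $A\subseteq N$ is the \emph{audience}. Only the audience sees the output. As in~\cite{bdszz}, other players can be excluded from it. A contributor need not be in the audience. A \emph{plan} is a finite list of releases, run with independent coins. An \emph{arrangement} is a finitely supported lottery over plans. It is an \emph{$S$-arrangement} if all its contributors and audiences lie in $S$.

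\paragraph{Tasks.} The \emph{view} of a player in a plan is the multiset of mechanisms whose outputs she sees. Her accuracy cost $\ell_i$ is an arbitrary finite nonnegative function of her view. For example, it may be the Bayes risk or the minimax risk of her own learning problem given those outputs. We assume nothing about the joint distribution of the records.

\paragraph{Attack models.} An \emph{attack model} is a nondecreasing concave function $f$ on $[0,\infty)$ with $f(u)=u$ for $u\le1$. The \emph{exposure} of player $i$ in a plan is
\[
X_i=\sum_{(M,A)} f(|A|)\,\epsilon_i(M).
\]
The main examples are $f_\alpha(u)=\min\{u,u^{\alpha}\}$ for $\alpha\in[0,1]$, which equal $k^{\alpha}$ at every integer $k\ge1$. The negative exponents of~\cite{bdszz} describe amplification by aggregation. That effect depends on the number of contributors, so we include it in $\epsilon_i(M)$ and use $f_0$; see Section~\ref{sec:mean}.

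Suppose that an attacker compromises each player independently with probability $r$. She then sees a release with audience size $k$ with probability $1-(1-r)^k$. We call $f$ a \emph{breach model} if there is a measure $\nu$ on $(0,1]$ with
\begin{equation}\label{eq:breach}
f(k)=\int\big(1-(1-r)^k\big)\,\nu(dr)\qquad\text{for all integers }k\ge0 .
\end{equation}
The model $f_0$ corresponds to a unit mass at $r=1$. For $0<\alpha<1$, the model $f_\alpha$ is also a breach model: substitute $r=1-e^{-t}$ in $k^{\alpha}=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-kt})\,t^{-1-\alpha}\,dt$.

\begin{definition}[Burden and social cost]
Player $i$ has a cost parameter $c_i>0$. Her \emph{burden} in an arrangement is $B_i=\E[\ell_i+c_iX_i]$. The \emph{social cost} is $\sum_iB_i$. The menu, tasks, cost parameters and attack model together form an \emph{economy}.
\end{definition}

\subsection{Stability against Group Deviations}

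A departing group chooses its own mechanisms, privacy levels, audiences and lottery. It loses access to the data of everyone else.

\begin{definition}[Stability]\label{def:stable}
Let $\beta\ge1$ and $\delta>0$. Consider an arrangement with burdens $B_i$. A nonempty set $S$ \emph{blocks} it if some $S$-arrangement satisfies
\[
\E[\ell_i+c_i\beta X_i]<B_i-\delta\qquad\text{for all }i\in S .
\]
The arrangement is \emph{$(\beta,\delta)$-stable} if no set blocks it. We call $\beta$ the \emph{surcharge}.
\end{definition}

The slack $\delta$ is there because an infinite menu need not contain an optimal mechanism. Accuracy is not approximated. In particular, a stable arrangement satisfies $B_i\le\ell_i(\emptyset)+\delta$ for every player, whatever the surcharge. Stability also implies the usual multiplicative guarantee: no group can bring every member's burden below $(B_i-\delta)/\beta$.

\begin{definition}[Price of core stability]
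$\beta^*(f,n)$ is the infimum of all $\beta\ge1$ such that every $n$-player economy with attack model $f$ has a $(\beta,\delta)$-stable arrangement for every $\delta>0$.
\end{definition}

\paragraph{A simple illustration.}
\begin{example}\label{ex:triangle}
Take three players with $c_i=1$ and attack model $f_\alpha$. Each pair shares a statistic that is useful only to its two members. It can be computed at total privacy level $1$, split between them in any way. A player has accuracy cost $0$ if she sees one of her two statistics, and a large cost otherwise. Serving everyone costs at least $2^{\alpha}+1$, so some pair bears a total burden of at least $\frac23(2^{\alpha}+1)$. That pair can serve itself for $2^{\alpha}$. Stability for all $\delta>0$ therefore requires $\beta\ge\frac23(1+2^{-\alpha})$, which exceeds $1$ for every $\alpha<1$.
\end{example}

\section{How Much Stability Can Be Guaranteed?}\label{sec:upper}

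The answer is governed by
\[
\gamma_f(s)=\frac1{f(s)}\int_0^s\frac{f(u)}{u}\,du,\qquad \beta_f(n)=\max_{k\in\{1,\dots,n\}}\gamma_f(k).
\]
Concavity gives $\gamma_f\ge1$. For the power models we write $\beta_\alpha(n)$, and integration gives
\begin{equation}\label{eq:beta}
\beta_\alpha(n)=\gamma_{f_\alpha}(n)=n^{-\alpha}+\frac{1-n^{-\alpha}}{\alpha}\le\min\Big\{\frac1\alpha,\ 1+\ln n\Big\},\qquad \beta_0(n)=1+\ln n .
\end{equation}

We first find target burdens that no group can beat, and a fractional family of groups that nearly attain them. Weights $\lambda_S\ge0$ on the nonempty subsets of $N$ are \emph{balanced} if $\sum_{S\ni i}\lambda_S=1$ for every $i$.

\begin{lemma}\label{lem:balance}
For each nonempty $S\subseteq N$, let $\mathcal E(S)\subseteq[0,\infty)^S$ be nonempty. For every $\delta>0$ there are $u\in\mathbb R^n$ and balanced weights $\lambda$ such that:
\begin{enumerate}[label=\roman*)]
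\item for every $S$ and every $b\in\mathcal E(S)$, some $i\in S$ has $b_i>u_i$;
\item if $\lambda_S>0$, then some $b\in\mathcal E(S)$ has $b_i<u_i+\delta$ for all $i\in S$.
\end{enumerate}
If a group of permutations of $N$ preserves the family $\mathcal E$, then $u$ can be chosen invariant under that group.
\end{lemma}

These groups overlap, and in general no lottery over partitions selects each $S$ with probability $\lambda_S$. We merge them in another way. Give each group an independent exponential clock of rate $\lambda_S$. Each player \emph{joins} the first of her groups whose clock rings. Every group runs its plan, with all of its contributors, but each audience is cut down to the players who joined that group.

\begin{lemma}\label{lem:merge}
Let $\lambda$ be balanced. For each $S$ with $\lambda_S>0$, fix an $S$-arrangement with accuracy costs $\ell_i^S$ and exposures $X_i^S$. The merged arrangement satisfies, for every player $i$,
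\[
\E\ell_i=\sum_{S\ni i}\lambda_S\,\E\ell_i^S
\qquad\text{and}\qquad
\E X_i\le\beta_f(n)\sum_{S\ni i}\lambda_S\,\E X_i^S .
\]
\end{lemma}

\begin{thm}\label{thm:upper}
Every economy with $n$ players and attack model $f$ has a $(\beta_f(n),\delta)$-stable arrangement for every $\delta>0$. In particular, the surcharge $\min\{1/\alpha,\,1+\ln n\}$ suffices under $f_\alpha$.
\end{thm}
\begin{proofsketch}
Apply Lemma~\ref{lem:balance} to the surcharged burdens that each group can attain, and merge the resulting groups. A player is still unserved at time $t$ with probability $e^{-t}$. A release made at time $t$ therefore costs at most about $e^{-\alpha t}$ times its original cost, and $\int_0^\infty e^{-\alpha t}dt=1/\alpha$. The surcharge already included in the targets pays for this increase. Full proofs are in Appendix~\ref{app:upper}.
\end{proofsketch}

\subsection{Stability without a Surcharge: Some Special Cases}

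At $\alpha=1$, Theorem~\ref{thm:upper} needs no surcharge. The same holds at the other extreme if everybody wants the same thing.

\begin{claim}\label{clm:common}
Suppose that $f=f_0$, that all players have the same accuracy cost function, and that adding a mechanism to a view never increases this cost. Then a $(1,\delta)$-stable arrangement exists for every $\delta>0$.
\end{claim}

In a large population, small groups face a surcharge anyway, because they give up economies of scale. Say that an economy has \emph{interchangeable types} if $N$ is partitioned into types with two properties. First, players of one type have the same $c_i$ and $\ell_i$. Second, relabeling contributors by a type-preserving permutation maps the menu to itself and leaves all accuracy costs unchanged.

\begin{claim}\label{clm:types}
Consider an economy with interchangeable types and attack model $f_\alpha$, where $\alpha\in[0,1)$. Let $k$ be a positive integer with $k^{1-\alpha}\ge\beta_\alpha(n)$. For every $\delta>0$ there is a $(\beta_\alpha(n),\delta)$-stable arrangement with the following property. No coalition containing at most a $1/k$ fraction of each type blocks it, even with $\beta=1$.
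\end{claim}

For example, at $\alpha=1/2$ a group that gains from leaving must contain more than a quarter of some type. This holds for any number of types and any tasks.

\section{Can Better Mechanisms Lower the Surcharge?}\label{sec:lower}

Theorem~\ref{thm:upper} treats mechanisms as black boxes. One might hope to do better by designing a single mechanism that serves many needs at once. In the worst case this does not help.

\begin{thm}\label{thm:lower}
For every sufficiently large $n$ and every attack model $f$, there is an $n$-player economy whose menu consists of all pure DP mechanisms, and in which every $(\beta,1/n)$-stable arrangement has
\[
\beta\ge(\kappa-o(1))\;\gamma_f\big(n/\lceil\ln n\rceil\big).
\]
Here $\kappa=1$ if $f$ is a breach model, and $\kappa=1-1/e$ otherwise. The $o(1)$ term depends only on $n$.
\end{thm}
\begin{proofsketch}
There are many independent topics, and each player holds data on a random subset of them. She needs an accurate privatized answer on any one of her topics. The holders of a topic can produce such an answer at total level $(1+o(1))\ln n$, and can split that level as they like. Stability therefore caps their total burden.

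In the other direction, suppose that a random set of players is breached. By~\eqref{eq:info}, the releases they see have total level at least $(1-o(1))\ln n$ for each distinct topic they decode. Integrating over the breach probability with~\eqref{eq:breach} shows that no coding scheme is noticeably cheaper than serving each topic separately. Finally, in a random set system the number of unserved players can decay only geometrically with the number of topics used. This is the decay that appeared in the upper bound. See Appendix~\ref{app:lower}.
\end{proofsketch}

The blocking groups in this proof use one release and no lottery, and have zero accuracy cost. The bound therefore also holds for the weaker, multiplicative notion of stability mentioned after Definition~\ref{def:stable}. Combining the two theorems gives our main result.

\begin{thm}\label{thm:price}
The price of core stability satisfies:
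\begin{enumerate}[label=\roman*)]
\item $(1-o(1))\,\beta_\alpha(n)\le\beta^*(f_\alpha,n)\le\beta_\alpha(n)$ as $n\to\infty$, uniformly in $\alpha\in[0,1]$. Hence $\beta^*(f_\alpha,n)\to1/\alpha$ for fixed $\alpha>0$, and $\beta^*(f_0,n)=(1+o(1))\ln n$.
\item For any attack model $f$, the sequence $\beta^*(f,n)$ is bounded if and only if $\sup_{s\ge1}\gamma_f(s)<\infty$.
\end{enumerate}
\end{thm}

An unbounded $f$ is thus not enough for a constant surcharge. If harm grows like $1+\ln k$ with the audience, the price still diverges.

\section{What Happens without Linear Costs or Lotteries?}\label{sec:nonlinear}

A linear cost makes a player indifferent between a moderate exposure and a small chance of a large one. Some players will be more cautious, and some cannot commit to a lottery at all. We therefore consider a general cost $\psi_i(\text{view},X_i)$ that is finite, nonnegative and nondecreasing in $X_i$. The burden is $\E\psi_i(\text{view},X_i)$. In Definition~\ref{def:stable}, a deviation is now evaluated at $\E\psi_i(\text{view},\beta X_i)$.

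\begin{thm}\label{thm:nonlinear}
Fix any menu, any attack model $f$ and any $\delta>0$.
\begin{enumerate}[label=\roman*)]
\item If $\psi_i=\ell_i+c_iX_i^{\,d}$ for some $d>1$, there is a $(2d\,\beta_f(n),\delta)$-stable arrangement.
\item For arbitrary $\psi_i$, there is a single plan that is $(3\ln(4n),\delta)$-stable against all deviations to single plans.
\end{enumerate}
\end{thm}
\begin{proofsketch}
For i), the clocks are memoryless, so Lemma~\ref{lem:merge} bounds the expected future exposure after every ring. This controls all moments of the total exposure. For ii), we oversample the balanced family by a logarithmic factor. See Appendix~\ref{app:nonlinear}.
\end{proofsketch}

By Theorem~\ref{thm:lower}, the order in ii) cannot be improved at $\alpha=0$.

\section{A Comparison with Unilateral Deviations in Mean Estimation}\label{sec:mean}

We return to the problem of~\cite{bdszz}. The records are i.i.d.\ points of $[0,1]$ with variance $\sigma^2>0$, and $c_i\in[c_{\min},c_{\max}]$ with $c_{\min}>0$. A mechanism averages the records of some $m$ contributors, after each adds Laplace noise of scale $1/\epsilon_i$. Its variance is
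\[
\frac{\sigma^2}{m}+\frac{2}{m^2}\sum_i\frac1{\epsilon_i^2}.
\]
A player's accuracy cost is the minimum of $\sigma^2$ and the variances in her view. For $\alpha\in(-1,1]$, put $\alpha_+=\max\{\alpha,0\}$ and $\alpha_-=\min\{\alpha,0\}$. We charge the levels $\epsilon_i(M)=m^{\alpha_-}\epsilon_i$ and use the attack model $f_{\alpha_+}$. When the contributors and the audience are the same set $S$, the privacy cost is $c_i|S|^{\alpha}\epsilon_i$, as in~\cite{bdszz}. Define
\[
\tau=\begin{cases}(1-2\alpha)/3,&-1<\alpha\le-\frac12,\\ 1/(2+\alpha),&-\frac12\le\alpha\le0,\\ (1-\alpha)/2,&0\le\alpha\le1.\end{cases}
\]

\begin{thm}\label{thm:mean}
Fix $\alpha\in(-1,1]$. Let $\beta=1$ if $\alpha\le0$, and $\beta=1/\alpha$ otherwise. Then, with constants depending only on $\alpha,\sigma,c_{\min},c_{\max}$:
\begin{enumerate}[label=\roman*)]
\item a $(\beta,\delta)$-stable arrangement exists for every $\delta>0$;
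\item every arrangement has social cost $\Omega(n^{1-\tau})$;
\item every $(\beta,\delta)$-stable arrangement with $\delta\le1/n$ has social cost $O(n^{1-\tau})$.
\end{enumerate}
\end{thm}
\begin{proofsketch}
Any $k$ players can guarantee themselves a burden of $O(k^{-\tau})$ each, by drawing contributors by lot. The $k$ worst-off players do not block, so the $k$-th largest burden is $O(k^{-\tau})$. We sum over $k$. See Appendix~\ref{app:mean}.
\end{proofsketch}

Under unilateral choices, even the best equilibrium can lose a factor of $n^{2/3}$~\cite{bdszz}. When groups can agree on their own levels, even the worst stable outcome loses only a constant factor, and no outside designer chooses $\epsilon$. For $-\frac12<\alpha<1$, the social cost $n^{1-\tau}$ is polynomially smaller than the centralized optimum of~\cite{bdszz}. That gain comes from our larger feasible set, in which a few contributors serve a large audience. For $\alpha>0$ it relies on commitment, since a contributor chosen by lot may regret the outcome afterwards.

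\section{Conclusion and Future Work}

We determined how close differentially private data sharing can come to the core, when costs are linear and lotteries are binding. In the worst case over tasks, the asymptotic price is $1/\alpha$ if harm grows like $k^{\alpha}$ with the audience, and $\ln n$ if it does not grow at all. Arbitrary pure DP mechanisms do not improve on a simple rule that merges the protocols of overlapping groups.

\paragraph{Future work.} Three questions remain open. First, for fixed $\alpha>0$ and linear costs, we do not know whether a constant surcharge is possible without lotteries; our bound there is logarithmic. Second, our existence proof uses a fixed point. Finding exact core outcomes is PPAD-hard in related models~\cite{song}, and it is unclear whether a constant surcharge makes the problem tractable. Third, we assume that preferences are known and that audiences do not forward what they see. Either assumption may fail in practice.

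\begin{thebibliography}{99}
\bibitem{akrami} H.~Akrami, B.~R.~Chaudhury, J.~Garg and A.~Murhekar. On the theoretical foundations of data exchange economies. \emph{EC}, 2025.
\bibitem{bachrach} Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe and J.~Rosenschein. The cost of stability in coalitional games. \emph{SAGT}, 2009.
\bibitem{bdszz} R.~Bassily, K.~Donahue, D.~Sen, A.~Zhao and J.~Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357, 2026.
\bibitem{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, K.~Munagala and G.~Sankar. Data exchange markets via utility balancing. \emph{WWW}, 2024.
\bibitem{bns} N.~Buchbinder, J.~Naor and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. \emph{STOC}, 2013.
\bibitem{cd} J.~Cardinal and C.~Dumeunier. Set covering problems with general objective functions. arXiv preprint, 2008.
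\bibitem{chalk} G.~Chalkiadakis, E.~Elkind, E.~Markakis, M.~Polukarov and N.~Jennings. Cooperative games with overlapping coalitions. \emph{JAIR} 39, 2010.
\bibitem{ce} C.~Chekuri and A.~Ene. Submodular cost allocation problem and applications. \emph{ICALP}, 2011.
\bibitem{dk} K.~Donahue and J.~Kleinberg. Model-sharing games: analyzing federated learning under voluntary participation. \emph{AAAI}, 2021.
\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 2014.
\bibitem{efm} A.~Epstein, M.~Feldman and Y.~Mansour. Strong equilibrium in cost sharing connection games. \emph{Games and Economic Behavior} 67, 2009.
\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{JACM} 45, 1998.
\bibitem{foley} D.~Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38, 1970.
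\bibitem{garsia} A.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{jm} K.~Jain and M.~Mahdian. Cost sharing. In \emph{Algorithmic Game Theory}, Cambridge University Press, 2007.
\bibitem{jmw} Z.~Jiang, K.~Munagala and K.~Wang. Approximately stable committee selection. \emph{STOC}, 2020.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{JACM} 49, 2002.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{scarf} H.~Scarf. The core of an $N$ person game. \emph{Econometrica} 35, 1967.
\bibitem{song} J.~Song, P.~Kulkarni, P.~Shahkar and B.~R.~Chaudhury. On the existence and complexity of core-stable data exchanges. \emph{NeurIPS}, 2025.
\bibitem{tang} Y.~B.~Tang, J.~Song, B.~R.~Chaudhury and R.~Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.
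\bibitem{tsoy} N.~Tsoy, A.~Mihalkova, T.~Todorova and N.~Konstantinov. Provable mutual benefits from federated learning in privacy-sensitive domains. \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Results in Section~\ref{sec:upper}}\label{app:upper}

Since $f$ is concave and $f(0)=0$, we have
\begin{equation}\label{eq:concave}
t\,f(u)\le f(tu)\qquad\text{for }t\in[0,1],\ u\ge0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:balance}}
Define
\[
g_S(u)=\sup_{b\in\mathcal E(S)}\ \min_{i\in S}\,(u_i-b_i),\qquad \lambda_S(u)=2\max\{0,\ 1+g_S(u)/\delta\}.
\]
Each $g_S$ is finite and $1$-Lipschitz in the supremum norm, and $g_S(u)\le\min_{i\in S}u_i$. Choose $h_i\in\mathcal E(\{i\})$. On the box $\prod_i[-\delta,h_i]$, consider the continuous map whose $i$-th coordinate is the projection onto $[-\delta,h_i]$ of
\[
u_i+1-\sum_{S\ni i}\lambda_S(u).
\]
By Brouwer's theorem it has a fixed point $u$.

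If $u_i=h_i$, then $\lambda_{\{i\}}(u)\ge2$, and the map strictly lowers coordinate $i$. If $u_i=-\delta$, then $\lambda_S(u)=0$ for all $S\ni i$, and the map strictly raises it. So every coordinate of $u$ is interior, and the weights $\lambda_S=\lambda_S(u)$ are balanced.

In particular $\lambda_S\le1$, so $g_S(u)<0$ for every $S$. This is i). If $\lambda_S>0$, then $g_S(u)>-\delta$, which is ii). In the symmetric case, choose $h$ invariant. The map then preserves the compact convex set of invariant points of the box, and we apply Brouwer's theorem on that set. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}
Draw a plan from each group's arrangement, independently of one another and of the clocks. Let $J_S\subseteq S$ be the set of players who join $S$. Replace each release $(M,A)$ in the plan of $S$ by $(M,A\cap J_S)$, and delete it if the new audience is empty. The merged plan is the list of all these releases. It takes finitely many values, so this defines an arrangement.

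The clocks of the groups containing $i$ have total rate $1$. Hence $i$ joins $S$ with probability $\lambda_S$. Her view is then exactly her view in the plan of $S$. This proves the identity for $\E\ell_i$.

Now condition on the plan of $S$ and fix one of its releases $(M,A)$. Write $k=|A|$ and $\lambda=\lambda_S$. Given that the clock of $S$ rings at time $t$, each member of $A$ joins $S$ with probability $e^{-(1-\lambda)t}$. By Jensen's inequality and then~\eqref{eq:concave},
\begin{align}
\E f(|A\cap J_S|)&\le\int_0^\infty\lambda e^{-\lambda t}f\big(ke^{-(1-\lambda)t}\big)\,dt\notag\\
&\le\lambda\int_0^\infty f(ke^{-t})\,dt
=\lambda\int_0^k\frac{f(u)}u\,du\le\lambda\,\beta_f(n)f(k).\label{eq:thin}
\end{align}
Multiply by $\epsilon_i(M)$, sum over the releases, average over the plan, and sum over $S$. Groups that do not contain $i$ contribute nothing. This gives the bound on $\E X_i$. \qed

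\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\beta=\beta_f(n)$. Let $\mathcal E(S)$ be the set of vectors $(\E[\ell_i+c_i\beta X_i])_{i\in S}$ over all $S$-arrangements. It is nonempty because the empty plan is allowed. Take $u$ and $\lambda$ from Lemma~\ref{lem:balance}, and merge the arrangements given by part ii). By Lemma~\ref{lem:merge},
\[
B_i\le\sum_{S\ni i}\lambda_S\,\E[\ell_i^S+c_i\beta X_i^S]<u_i+\delta\qquad\text{for all }i.
\]
By part i), every $S$-arrangement has a member $i\in S$ whose surcharged burden exceeds $u_i$, and $u_i>B_i-\delta$. So no set blocks. The last statement follows from~\eqref{eq:beta}. \qed

\subsection{Proof of Claim~\ref{clm:common}}
It suffices to merge a balanced family with $\E\ell_i\le\sum_{S\ni i}\lambda_S\E\ell_i^S$ and $\E X_i\le\sum_{S\ni i}\lambda_S\E X_i^S$. The proof of Theorem~\ref{thm:upper} then applies with $\beta=1$.

Give each pair $(S,\pi)$ a mass equal to $\lambda_S$ times the probability of the plan $\pi$ in the arrangement of $S$. Its \emph{score} is the common accuracy cost of seeing all mechanisms of $\pi$. For every $i$, the pairs with $i\in S$ have total mass $1$. Select one unit of mass with the lowest scores, splitting one pair if necessary. Use it as a lottery over plans, with every audience enlarged to $N$.

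Under $f_0$, enlarging an audience costs nothing. Each pair is used with probability at most its mass, so the exposure bound holds. Every player's expected accuracy cost is the mean score of the selected mass. This is at most the mean score of the pairs with $i\in S$. By monotonicity, that mean is at most $\sum_{S\ni i}\lambda_S\E\ell_i^S$. \qed

\subsection{Proof of Claim~\ref{clm:types}}
Let $\beta=\beta_\alpha(n)$. In the proof of Theorem~\ref{thm:upper}, the family $\mathcal E$ is invariant under type-preserving permutations. So we may take $u$ constant on each type.

Suppose that $S$ contains at most a $1/k$ fraction of each type and blocks without a surcharge. It then has an arrangement with $\E[\ell_i+c_iX_i]<u_i$ for all $i\in S$. Choose $k$ disjoint copies of $S$, matched by type-preserving bijections, and let $T$ be their union. The group $T$ draws a plan from the arrangement of $S$. It picks one of the $k$ copies uniformly at random to supply all the contributors, and replaces every audience by the union of its $k$ copies.

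Each copy of player $i$ then has expected accuracy cost $\E\ell_i$ and expected exposure $k^{\alpha-1}\E X_i$. Since $\beta k^{\alpha-1}\le1$, this gives a vector in $\mathcal E(T)$ that lies strictly below $u$ on $T$. That contradicts part i) of Lemma~\ref{lem:balance}. \qed

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

Throughout this appendix, $n$ is large and
\[
q=\lceil\ln n\rceil,\qquad \eta=1/q,\qquad m=q^5,\qquad s=n/q,\qquad z=q^8,\qquad D=\ln(16n/\eta^3).
\]
Note that $D=(1+o(1))\ln n$. Every $o(1)$ depends only on $n$. On $[0,n]$, an attack model has the representation
\begin{equation}\label{eq:mixture}
f(u)=\int_{[1,n]}\min\{u,t\}\,\mu(dt)
\end{equation}
for a nonnegative measure $\mu$. Indeed, take $\mu((u,n])$ to be the right derivative of $f$ at $u$, for $0\le u<n$.

\subsection{The Topics}

\begin{lemma}\label{lem:sets}
There are sets $S_1,\dots,S_m\subseteq N$ such that:
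\begin{enumerate}[label=\roman*)]
\item $|S_a|\le(1+\eta)s$ for all $a$;
\item every player lies in at least $(1-\eta)\eta m$ of the sets;
\item for every attack model $f$ and every partition of $N$ into possibly empty classes $G_a\subseteq S_a$,
\[
\sum_a f(|G_a|)\ge(1-o(1))\,q\,f(s)\,\gamma_f(s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put each player in each set independently with probability $\eta$. By Chernoff bounds, i) fails with probability at most $me^{-\eta^2s/3}$, and ii) fails with probability at most $ne^{-q^2/2}$. The number of players missed by $k$ fixed sets is binomial with mean $n(1-\eta)^k$. By a union bound over all subfamilies, the following fails with probability at most $2^me^{-\eta^2z/2}$:
\begin{equation}\label{eq:miss}
\text{if }n(1-\eta)^k\ge z,\text{ then any $k$ sets miss at least }n(1-\eta)^{k+1}\text{ players.}
\end{equation}
All three failure probabilities tend to zero. Fix sets satisfying i), ii) and~\eqref{eq:miss}.

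Let $n_1\ge n_2\ge\cdots$ be the sorted class sizes of a partition as in iii). Let $J$ be the largest $k$ with $n(1-\eta)^k\ge z$, so that $J\le q^2$. Put $h_a=s(1-\eta)^a$ for $0\le a\le J+1$, and $h_a=0$ for larger $a$. For $0\le k\le J$, property~\eqref{eq:miss} gives
\[
\sum_{a>k}n_a\ge n(1-\eta)^{k+1}\ge\sum_{a>k}h_a .
\]
For $k>J$, the inequality between the two sums is trivial. Given $t>0$, let $k$ be the number of classes larger than $t$. Then
\[
\sum_{a\ge1}\min\{n_a,t\}=kt+\sum_{a>k}n_a\ge kt+\sum_{a>k}h_a\ge\sum_{a\ge1}\min\{h_a,t\}.
\]
Integrating with~\eqref{eq:mixture} gives $\sum_{a\ge1}f(n_a)\ge\sum_{a\ge1}f(h_a)$.

For $1\le a\le J+1$, monotonicity and~\eqref{eq:concave} give
\[
\int_{h_a}^{h_{a-1}}\frac{f(u)}u\,du\le f(h_{a-1})\ln\frac1{1-\eta}\le\frac{\eta}{(1-\eta)^2}\,f(h_a).
\]
Since $h_{J+1}<z$, summing yields $\sum_{a\ge1}f(h_a)\ge(1-\eta)^2q\int_z^sf(u)\,du/u$. Finally,
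\[
\int_0^z\frac{f(u)}u\,du\le f(z)(1+\ln z)\qquad\text{and}\qquad\int_z^s\frac{f(u)}u\,du\ge f(z)\ln\frac sz .
\]
As $1+\ln z=o(\ln(s/z))$, the integral over $[z,s]$ is a $1-o(1)$ fraction of the integral over $[0,s]$, uniformly in $f$. This proves iii).
\end{proof}

\subsection{The Economy}

Each topic $a\in\{1,\dots,m\}$ has a parameter $\theta_a$. The parameters are independent and uniform on $\{1,\dots,n\}$. A record of player $i$ is any vector with one entry in $\{1,\dots,n\}$ for each $a$ such that $i\in S_a$. Her actual record is $(\theta_a)_{a:\,i\in S_a}$. The menu consists of all pure DP mechanisms on these records, and $c_i=1$.

Each player needs an answer that she can deploy, so it must be computed from privatized outputs alone. She \emph{decodes} topic $a$ if some function of the outputs in her view equals $\theta_a$ with probability at least $1-\eta$. Her accuracy cost is $0$ if she decodes some topic $a$ with $i\in S_a$. Otherwise it is $nD$.

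The next lemma is a variant of the exponential mechanism~\cite{mt} that avoids the usual factor of two in the privacy level.

\begin{lemma}\label{lem:mech}
Let $S\subseteq S_a$, and let $(w_i)_{i\in S}$ be nonnegative weights with sum $1$. There is a mechanism with contributors $S$ and levels $Dw_i$ that outputs $\theta_a$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
For $o\in\{1,\dots,n\}$, let $y_o$ be the total weight of the players in $S$ whose entry for topic $a$ equals $o$. Thus $y$ lies in the probability simplex. Let
\[
\phi(t)=\frac{e^{Dt}}{\eta e^D+e^{Dt}},\qquad\text{so that}\qquad\phi'=D\phi(1-\phi).
\]
Output $o$ with probability $\phi(y_o)$. With the remaining probability $p_\perp(y)$, output a failure symbol. On the actual records, the output is $\theta_a$ with probability $\phi(1)=1/(1+\eta)\ge1-\eta$.

We claim that at every point $y$ of the simplex,
\begin{equation}\label{eq:perp}
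p_\perp(y)\ge\phi(y_o)(1-\phi(y_o))\qquad\text{for all }o.
\end{equation}
In particular, the mechanism is well defined. Let $o^*$ index a largest coordinate, and write $\phi^*=\phi(y_{o^*})$. All other coordinates lie in $[0,\frac12]$, and on that interval $e^{Dt}\le1+2te^{D/2}$ by convexity. Hence, for $n\ge16/\eta^3$,
\[
\sum_{o\ne o^*}\phi(y_o)\le\frac{n+2e^{D/2}}{\eta e^D}=\frac{\eta^2}{16}+\frac{\sqrt\eta}{2\sqrt n}\le\frac{\eta^2}4 .
\]
Also $1-\phi^*\ge1-\phi(1)\ge\eta/2$. Therefore $p_\perp\ge(1-\phi^*)-(1-\phi^*)^2=\phi^*(1-\phi^*)$. For $o\ne o^*$ we have $p_\perp\ge\eta/2-\eta^2/4\ge\eta^2/4\ge\phi(y_o)$. This proves~\eqref{eq:perp}.

Changing the record of player $i$ moves weight at most $w_i$ from one coordinate of $y$ to another. Make this move at unit speed. The logarithm of each $\phi(y_o)$ changes at rate at most $D$. The derivative of $p_\perp$ is the difference of two numbers of the form $D\phi(1-\phi)$. Both lie in $[0,Dp_\perp]$ by~\eqref{eq:perp}, so $\ln p_\perp$ also changes at rate at most $D$. Thus the mechanism has level $Dw_i$ for player $i$.
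\end{proof}

\begin{lemma}\label{lem:cost}
In this economy, every arrangement has social cost at least $(\kappa-o(1))\,D\,q\,f(s)\gamma_f(s)$.
\end{lemma}
\begin{proof}
Let $D_0=(1-\eta)\ln n-\ln2=(1-o(1))D$. Let $\Phi$ be the minimum of $\sum_af(|G_a|)$ over the partitions in Lemma~\ref{lem:sets}. By that lemma, it suffices to show that every plan has social cost at least $\kappa D_0\Phi$.

Since $f(u)\le u$, we have $\Phi\le n$. So the bound holds if some player has accuracy cost $nD$. Otherwise, assign each player to one of her topics that she decodes. This gives a partition into classes $G_a\subseteq S_a$.

Fix a set $T\subseteq N$, and let $Y$ be the joint output of the releases whose audiences meet $T$. If $G_a$ meets $T$, then $\theta_a$ can be recovered from $Y$ with error probability at most $\eta$. Fano's inequality gives $I(\theta_a;Y)\ge D_0$. The parameters are independent, so $I(\theta;Y)\ge\sum_aI(\theta_a;Y)$. Write $E(M)=\sum_i\epsilon_i(M)$. Composition and~\eqref{eq:info} give
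\[
\sum_{(M,A)}E(M)\,\mathbf 1[A\cap T\ne\emptyset]\ \ge\ D_0\sum_a\mathbf 1[G_a\cap T\ne\emptyset].
\]
Let $T$ contain each player independently with probability $r$, and take expectations:
\begin{equation}\label{eq:random}
\sum_{(M,A)}E(M)\big(1-(1-r)^{|A|}\big)\ \ge\ D_0\sum_a\big(1-(1-r)^{|G_a|}\big).
\end{equation}

If $f$ is a breach model, integrate~\eqref{eq:random} against $\nu$. The left side becomes $\sum_iX_i$, and the right side is at least $D_0\Phi$.

For a general $f$, note that for $t\ge1$ and integers $k\ge0$,
\[
(1-1/e)\min\{k,t\}\le t\big(1-(1-1/t)^k\big)\le\min\{k,t\}.
\]
Take $r=1/t$ in~\eqref{eq:random}, multiply by $t$, and integrate against the measure $\mu$ of~\eqref{eq:mixture}. This gives $\sum_iX_i\ge(1-1/e)D_0\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take a $(\beta,1/n)$-stable arrangement. We claim that for every topic $a$,
\begin{equation}\label{eq:cap}
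\sum_{i\in S_a}B_i\le\beta Df(|S_a|)+1 .
\end{equation}
Suppose not. Let $S=\{i\in S_a:B_i>1/n\}$ and $W=\sum_{i\in S}(B_i-1/n)$. Then
\[
W\ge\sum_{i\in S_a}B_i-1>\beta Df(|S|),
\]
and in particular $S$ is nonempty. Let $S$ run the mechanism of Lemma~\ref{lem:mech} with weights $w_i=(B_i-1/n)/W$ and audience $S$. Each member has accuracy cost $0$ and surcharged privacy cost $\beta Df(|S|)w_i<B_i-1/n$. So $S$ blocks, a contradiction.

Now average~\eqref{eq:cap} over the $m$ topics. Use parts i) and ii) of Lemma~\ref{lem:sets}, together with $f((1+\eta)s)\le(1+\eta)f(s)$. We obtain
\[
(1-\eta)\,\eta\sum_iB_i\le(1+\eta)\beta Df(s)+1 .
\]
By Lemma~\ref{lem:cost}, the left side is at least $(\kappa-o(1))Df(s)\gamma_f(s)$. Since $f(s)\ge1$, $\gamma_f(s)\ge1$ and $D\to\infty$, it follows that $\beta\ge(\kappa-o(1))\gamma_f(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
The upper bound in i) and the ``if'' direction of ii) follow from Theorem~\ref{thm:upper}.

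For the lower bound in i), the case $\alpha=1$ is trivial because $\beta_1(n)=1$. For $\alpha<1$, the function $f_\alpha$ is a breach model, so Theorem~\ref{thm:lower} gives $\beta^*(f_\alpha,n)\ge(1-o(1))\gamma_{f_\alpha}(s)$. The function
\[
t\mapsto\gamma_{f_\alpha}(e^t)=1+(1-\alpha)\int_0^te^{-\alpha v}\,dv
\]
is concave and positive on $[0,\infty)$. Hence
\[
\gamma_{f_\alpha}(s)\ge\frac{\ln s}{\ln n}\,\beta_\alpha(n)=(1-o(1))\,\beta_\alpha(n),
\]
uniformly in $\alpha$.

For the ``only if'' direction of ii), suppose that $\gamma_f(t_j)\to\infty$ for some $t_j\ge1$. Then $t_j\to\infty$, because $\gamma_f(t)\le1+\ln t$. For large $j$ there is an integer $n_j$ with $s_j=n_j/\lceil\ln n_j\rceil\in[t_j,2t_j]$. Since $f(s_j)\le2f(t_j)$, we have $\gamma_f(s_j)\ge\gamma_f(t_j)/2$. Theorem~\ref{thm:lower} now gives $\beta^*(f,n_j)\to\infty$. \qed

\section{Proofs of Results in Section~\ref{sec:nonlinear}}\label{app:nonlinear}

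\subsection{Proof of Theorem~\ref{thm:nonlinear}, part i)}
Let $\beta=\beta_f(n)$. Consider the merged arrangement of Lemma~\ref{lem:merge}, and fix a player $i$. Write $X=X_i$, and define $Q$ by $Q^d=\sum_{S\ni i}\lambda_S\,\E(X_i^S)^d$. It suffices to prove
\begin{equation}\label{eq:moment}
\|X\|_d\le2d\beta Q .
\end{equation}
Indeed, \eqref{eq:moment} gives $B_i\le\sum_{S\ni i}\lambda_S\,\E[\ell_i^S+c_i(2d\beta X_i^S)^d]$. The proof of Theorem~\ref{thm:upper} then applies to these surcharged burdens.

We prove~\eqref{eq:moment} by Garsia's argument for increasing processes~\cite{garsia}. Reveal each group's plan when its clock rings, and let $\mathcal F_j$ be the history through the $j$-th ring. Let $Y_j$ be the exposure of $i$ due to the $j$-th group to ring. It is $\mathcal F_j$-measurable. Put $\Sigma_j=Y_1+\dots+Y_j$, $\Sigma_0=0$ and $Y^*=\max_jY_j$.

If a player is still unserved after ring $j$, none of her groups has rung, so her remaining clocks have total rate $1$. By memorylessness, \eqref{eq:thin} holds conditionally on $\mathcal F_j$ for every group that has not rung. Players who are already served only reduce its left side. With Jensen's inequality, this gives
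\[
\E[X-\Sigma_j\mid\mathcal F_j]\le\beta\sum_{S\ni i}\lambda_S\,\E X_i^S\le\beta Q .
\]
By convexity and summation by parts,
\[
X^d\le d\sum_j\Sigma_j^{d-1}Y_j=d\sum_j\big(\Sigma_j^{d-1}-\Sigma_{j-1}^{d-1}\big)\big(Y_j+X-\Sigma_j\big).
\]
Conditioning the $j$-th term on $\mathcal F_j$ gives $\E X^d\le d\,\E[X^{d-1}(Y^*+\beta Q)]$. The variable $X$ is bounded, so H\"older's inequality yields $\|X\|_d\le d(\|Y^*\|_d+\beta Q)$.

Finally, let $Y_S$ be the exposure of $i$ due to group $S$ in the merged plan. Then $Y_S\le X_i^S$. By~\eqref{eq:thin}, the mean of $Y_S$ given the plan of $S$ is at most $\lambda_S\beta X_i^S$. Therefore
\[
\E(Y^*)^d\le\sum_{S\ni i}\E\big[(X_i^S)^{d-1}Y_S\big]\le\beta Q^d .
\]
As $\beta\ge1$, we get $\|Y^*\|_d\le\beta Q$, which proves~\eqref{eq:moment}. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}, part ii)}
Let $L=\ln(4n)$. Let $\mathcal E(S)$ be the set of vectors $(\psi_i(\text{view},3LX_i))_{i\in S}$ over all single plans within $S$. Lemma~\ref{lem:balance} gives $u$, balanced weights $\lambda$, and a plan for each $S$ with $\lambda_S>0$.

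Select each group independently with probability $\min\{1,L\lambda_S\}$. A given player lies in no selected group with probability at most $e^{-L}$. The number of selected groups containing her has mean at most $L$. By a Chernoff bound, it is at least $3L$ with probability at most $e^{(2-3\ln3)L}\le e^{-L}$. Since $2ne^{-L}<1$, some selection puts every player in at least one and at most $3L$ groups.

Let each player join a selected group containing her in whose plan her exposure is largest. Run the selected plans, with each audience restricted to the players who joined that group. If $i$ joins $S$, her view is her view in the plan of $S$, and her total exposure is at most $3LX_i^S$. By monotonicity of $\psi_i$, her burden is below $u_i+\delta$. Part i) of Lemma~\ref{lem:balance} shows that no group blocks with a single plan. \qed

\section{Proofs of Results in Section~\ref{sec:mean}}\label{app:mean}

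\subsection{Proof of Theorem~\ref{thm:mean}}
Part i) follows from Claim~\ref{clm:common} for $\alpha\le0$, and from Theorem~\ref{thm:upper} for $\alpha>0$. For the other parts, define
\[
b(k)=\min\Big\{\sigma^2,\ \min_{m\in\{1,\dots,k\},\ \epsilon>0}\Big[\frac{\sigma^2+2/\epsilon^2}{m}+k^{\alpha_+-1}m^{1+\alpha_-}\epsilon\Big]\Big\}.
\]
After minimizing over $\epsilon$, the expression in brackets has order
\[
\frac1m+k^{2(\alpha_+-1)/3}\,m^{(1+2\alpha_-)/3}.
\]
If $\alpha\le-\frac12$, both terms are nonincreasing in $m$. At $m=k$ their sum has order $k^{(2\alpha-1)/3}$. If $\alpha>-\frac12$, the second term increases in $m$, and the two terms are equal at $m=k^{\tau}\in[1,k]$. In both cases $b(k)=\Theta(k^{-\tau})$, and $0\le\tau<1$.

\paragraph{Lower bound.} Fix a plan. Consider a release with $m$ contributors, and let $\epsilon$ be the mean of their parameters $\epsilon_i$. By convexity, its variance is at least $(\sigma^2+2/\epsilon^2)/m$. Its total privacy cost is at least $c_{\min}|A|^{\alpha_+}m^{1+\alpha_-}\epsilon$. For accounting purposes, divide this cost equally among its audience. Each share is at least $c_{\min}n^{\alpha_+-1}m^{1+\alpha_-}\epsilon$.

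A player's accuracy cost is either $\sigma^2$ or the variance of a release that she sees. So her accuracy cost plus her shares is at least $\min\{1,c_{\min}\}\,b(n)$. Summing over the players and averaging over plans proves ii).

\paragraph{Upper bound.} Any $k$ players can use the empty plan. They can also draw $m$ of their members uniformly as contributors, all with the same parameter $\epsilon$, and show the result to all $k$. Each member's expected exposure is then $k^{\alpha_+-1}m^{1+\alpha_-}\epsilon$. So they can give every member a surcharged burden of at most $Cb(k)$, where $C=\max\{1,\beta c_{\max}\}$.

In a $(\beta,\delta)$-stable arrangement, the $k$ players with the largest burdens do not block. Hence the $k$-th largest burden is at most $Cb(k)+\delta$. For $\delta\le1/n$, the social cost is therefore at most
\[
C\sum_{k=1}^nb(k)+1=O(n^{1-\tau}).
\]
This proves iii). \qed

\end{document}
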